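# Convolutional Analysis Operator Learning: The Exact Worth of Extra Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolutional analysis operator learning (CAOL) fits $K$ sparsifying filters of size $R$ under an orthogonality constraint. The constraint allows any $K\ge R$, whereas its patch-domain predecessor needs $K=R$. This paper determines how much the extra filters can be worth. For every training set and threshold, adding $p$ filters divides the globally optimal cost by at most $p+1$. This constant is best possible for every $p$ and every initial surplus $K-R$. Indeed, there are complex training sets, in 1D and 2D with a circular boundary condition, whose optimal costs with $R,R+1,\ldots,R+p$ filters approach the proportions $p+1:p:\cdots:1$. For real signals, $2p$ extra filters can gain the factor $p+1$, and $p$ suffice if the convolution is truncated. The convolutional lower bound rests on a new property of Fourier matrices that goes beyond Chebotarëv's theorem.

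## I. Introduction

Learned sparsifying filters serve as regularizers in many image reconstruction methods. The data-driven tight frame of Cai et al. [2] learns exactly $R$ filters with $R$ taps each. The CAOL model of Chun and Fessler [1] imposes $DD^H=I/R$ on an $R\times K$ filter matrix, so it admits every $K\ge R$. However, all experiments in [1] with this constraint have $K=R$, and the reported benefit of additional kernels comes from raising $K$ and $R$ together. What can extra filters achieve when their size is fixed?

Overcomplete sparsifying transforms have been studied empirically [3], and [4] analyzes how CAOL depends on the amount of training data. Two other lines of work are mathematically closer. Johnston, Moein and Plosker [5] show that a Gram factor with sparse columns may need more columns than the rank. They constrain each column, whereas CAOL minimizes a total cost. Kotowski and Oszmaniec [6] show that general quantum measurements, which include tight frames, beat projective ones in state discrimination by at most a constant factor. That bounds a maximized score, and does not control the ratio of two small residual costs. I know of no published sharp bound on that ratio in terms of the number of added filters.

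Let $F_K^\star$ be the optimal CAOL cost with $K$ filters. This paper proves that, for all integers $0\le q\le p$,

$$
\sup \frac{F^\star_{R+q}}{F^\star_{R+p}}=p-q+1. \tag{1}
$$

The supremum is over filter sizes, thresholds, and nonzero complex training sets with a circular boundary condition. Thus the possible gain is not governed by the redundancy $K/R$, and the last filter added can nearly halve the cost. The proof combines *1)* a pruning rule that never looks at the data, *2)* training sets in which every missing filter is costly, and *3)* a theorem on Fourier matrices that makes such sets shift-invariant.

Section II recalls the model, and Section III gives the upper bound in (1). Section IV constructs the training sets. Section V adapts them to circular convolution. The Appendix lists notation, and the proofs are in the supplementary material.

## II. Backgrounds: CAOL with Orthogonality Constraint

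Signals and filters have entries in the same field $\mathbb K\in\{\mathbb R,\mathbb C\}$. Given training signals $\{x_l\}$ and a threshold parameter $\alpha>0$, the model of [1] is

$$
F_K^\star=\min_{DD^H=I/R}\ \min_{\{z_{l,k}\}}\ \sum_{l}\sum_{k=1}^K \tfrac12\|d_k\circledast x_l-z_{l,k}\|_2^2+\alpha\|z_{l,k}\|_0 . \tag{P1}
$$

Write each sample of $d\circledast x_l$ as $\sqrt R\,v^Hd$, and call $v\in\mathbb K^R$ a *patch*. Minimizing over the codes and rescaling $D$ by $\sqrt R$ gives

$$
F_K^\star=\min_{DD^H=I}F(D),\qquad F(D):=\sum_{v}\sum_{k}\phi(v^Hd_k),\qquad \phi(t):=\min\{|t|^2/2,\alpha\}.
$$

From now on, a *bank* is a matrix with $DD^H=I$. Up to scaling, $F$ is the ideal thresholding risk of [7]. Appending a zero filter shows that $F_K^\star$ is nonincreasing in $K$.

Under the "valid" truncation allowed in the supplement of [1], a signal of the same size as the filter supplies one arbitrary patch. Under the circular boundary condition, it supplies all cyclic shifts of a patch. This restriction makes lower bounds harder.

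For a fixed training set,

$$
\lim_{\alpha\downarrow0}F_K^\star/\alpha=C_K^\star:=\min_{DD^H=I}\sum_v\|D^Hv\|_0 . \tag{2}
$$

Indeed, $F_K^\star/\alpha\le C_K^\star$ always holds. Conversely, along any sequence $\alpha\downarrow0$ the minimizers have a convergent subsequence, and every nonzero response of the limit bank eventually costs $\alpha$.

## III. Pruning: An Upper Bound for All Training Sets

Deleting filters destroys the orthogonality constraint. Algorithm 1 restores it using the classical fact that a contraction is an average of matrices with orthonormal rows. Randomization plays a similar role in [6].

> **Algorithm 1** (Random pruning)
>
> **Require:** a bank $D'$ with $K+p$ filters, where $K\ge R$.
> 1. Delete a uniformly random set of $p$ filters.
> 2. Compute the SVD $U[\operatorname{diag}(\sigma),0]V^H$ of the remaining $R\times K$ matrix. Here $0\le\sigma_i\le1$.
> 3. Draw random signs $\epsilon_i\in\{\pm1\}$ with $\mathbb E\epsilon_i=\sigma_i$.
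> 4. Return the bank $D=U[\operatorname{diag}(\epsilon),0]V^H$.

**Theorem 3.1** (Cost of pruning). *For every training set, boundary condition, and $\alpha>0$, Algorithm 1 satisfies*

$$
\mathbb E F(D)\le\frac{K(p+1)}{K+p}\,F(D').
$$

*In particular, $F_K^\star\le(p+1)F_{K+p}^\star$.*

*Proof:* Section S.I.

The next two sections show that, in the worst case, even retraining to global optimality does not improve on this rule.

## IV. Training Sets That Need Every Filter

### A. Spikes and Backgrounds

Let $\mathcal B\subset\mathbb K^R$ be a *background* subspace of dimension $p$, with $1\le p<R$ and orthonormal basis matrix $B$. Put

$$
P:=I-BB^H,\qquad \eta:=(p+1)^2/R .
$$

Assume that $\mathcal B$ has *full spark*, i.e., any $p$ rows of $B$ are independent. Each set $S$ of $p+1$ coordinates then supports a nonzero vector $v_S\perp\mathcal B$, unique up to scale.

The training patches will be the *spikes* $v_S$ and the columns of $B$. The bank $[P,B]$ has $R+p$ filters. It gives at most $p+1$ nonzero responses to a spike, and one to a column of $B$. For an arbitrary filter $d$, define

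$$
\operatorname{wt}(d):=\min_{y\in\mathcal B}\|d-y\|_0,\qquad \rho(d):=\Pr_S\,[v_S^Hd\ne0],
$$

where $S$ is uniform. The next lemma sharpens, for small weights, the analysis of the basic interpolation test [8].

**Lemma 4.1** (Response rate). *If $\eta\le1/3$, $w\in\{1,\ldots,p+1\}$, and $\operatorname{wt}(d)\ge w$, then*

$$
\rho(d)\ge(1-3\eta)\,(p+1)\,w/R .
$$

*Proof:* Section S.II.

### B. Rigidity and the Cost Gap

It remains to prevent a smaller bank from having many filters of low weight.

**Definition 4.2** (Rigidity). Let $1\le m\le p$. A full-spark subspace $\mathcal B$ is *$(m,n)$-rigid* if the following is impossible for every $0\le q\le m$: there are $n$ linearly independent vectors $u_k\in\mathbb K^R$ with $\|u_k\|_0\le m-q$, and vectors $g_k\in\mathbb K^q$, such that

$$
u_k^HPu_l+g_k^Hg_l=0\qquad\text{for all }k\ne l. \tag{3}
$$

**Proposition 4.3** (Cost gap). *Let $\mathcal B$ be $(m,n)$-rigid. Under valid truncation, there is a nonzero training set such that, for all sufficiently small $\alpha$,*

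$$
F^\star_{R+q}\ge(m-q+1)\left(1-\frac nR-4\eta\right)F^\star_{R+p},\qquad 0\le q\le m .
$$

*If $\mathcal B$ is invariant under cyclic shifts, the same holds under the circular boundary condition, with $(p+3)\eta$ in place of $4\eta$. This covers 1D signals and, if $R=r^2$, images with $r\times r$ filters.*

*Proof:* Section S.III.

Both rigidity proofs below start from one consequence of (3). Write $\tilde u_k:=(u_k,g_k)$.

**Lemma 4.4** (Few vectors determine the rest). *Let $Y\in\mathbb K^{R\times p}$ be any basis matrix of $\mathcal B$. If (3) holds, there are an index set $J$ with $|J|\le p$ and a matrix $A\in\mathbb K^{p\times|J|}$ such that*

$$
Y^Hu_k=A\,(\tilde u_j^H\tilde u_k)_{j\in J}\qquad\text{for all }k\notin J. \tag{4}
$$

*Proof:* Section S.IV.

### C. Generic Backgrounds

**Theorem 4.5** (Sharpness under valid truncation). *Let $p\ge1$ and $R>6(p+1)^2$. Almost every $p$-dimensional subspace is $(p,2p^2+1)$-rigid. Hence, over either field, some nonzero training set and threshold satisfy*

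$$
F^\star_{R+q}\ge(p-q+1)\left(1-\frac{6(p+1)^2}{R}\right)F^\star_{R+p},\qquad 0\le q\le p .
$$

*Proof:* Section S.IV.

## V. Sharpness under Circular Convolution

Genericity is unavailable here. A shift-invariant subspace is spanned by Fourier modes, so there are only finitely many candidates for $\mathcal B$.

### A. Beyond Chebotarëv's Theorem

For integers $a_1,\ldots,a_m$ and $\zeta=\exp(2\pi\imath/R)$, let

$$
f_t:=(\zeta^{a_1t},\ldots,\zeta^{a_mt})\in\mathbb C^m,\qquad t\in\mathbb Z_R .
$$

Suppose that $R$ is a power of a prime $r$ and that the $a_j$ are distinct modulo $r$. Then any $m$ of these vectors are independent [9, Thm. 9]. The case $R=r$ is Chebotarëv's theorem. We need independence to survive, with few exceptions, in every quotient of $\mathbb C^m$.

Given a subspace $W$ of dimension $m-s$, call an $s$-element set $T\subset\mathbb Z_R$ *bad for $W$* if $W+\operatorname{span}\{f_t:t\in T\}\ne\mathbb C^m$.

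**Theorem 5.1** (Few disjoint bad sets). *For every $m\ge1$, there are integers $0<a_1<\cdots<a_m$ and $M\ge2a_m$ with the following property. If $R$ is a power of a prime $r>M$ and $1\le s\le m$, then no subspace of dimension $m-s$ has $M$ pairwise disjoint bad sets.*

*Proof:* Section S.V.

The choice of frequencies matters. For the frequencies $-1,0,1$, every difference $f_t-f_{-t}$ lies on one line, so every pair $\{t,-t\}$ is bad for that line. The subspace designs of Guruswami and Kopparty [10] bound the number of bad sets among evaluation sets that are geometric progressions with a common ratio. Theorem 5.1 must handle all disjoint families, because the competing bank chooses them.

### B. The Convolutional Lower Bound

**Proposition 5.2** (Rigid Fourier backgrounds). *Take $a_j$, $M$, and $R$ as in Theorem 5.1. Both of the following shift-invariant subspaces are $(m,n)$-rigid, with $n$ depending only on $m$:*

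- *the complex span of the modes $t\mapsto\zeta^{-a_jt}$, of dimension $p=m$;*
- *the real span of their real and imaginary parts, of dimension $p=2m$.*

*Proof:* Section S.VI.

Propositions 4.3 and 5.2 immediately give the main result. Together with Theorem 3.1, it proves (1).

**Theorem 5.3** (Sharpness for convolution). *For every $p\ge1$ there is a constant $c_p$ with the following property. Let $r>c_p$ be prime, and consider filters of size $R=r$ in 1D or $R=r\times r$ in 2D, with a circular boundary condition. There is a nonzero complex training set such that, for all sufficiently small $\alpha$,*

$$
F^\star_{R+q}\ge(p-q+1)\left(1-\frac{c_p}{R}\right)F^\star_{R+p},\qquad 0\le q\le p .
$$

*For real signals and filters, the same holds with $F^\star_{R+2p}$ on the right.*

**Remark 5.4.** The gap does not depend on using short signals. Periodic repetition multiplies all costs by the same number. It also makes the fraction of boundary patches arbitrarily small. Since each patch costs at most $K\alpha$, (1) holds for the symmetric boundary condition as well.

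## VI. Conclusion

At a fixed filter size, $p$ extra filters can divide the optimal CAOL cost by a factor arbitrarily close to $p+1$, and never by more. Random pruning is therefore optimal in the worst case. These results concern extremal training sets, and do not predict the gain on natural images.

Three questions remain open here. For real circular convolution, the extremal value of $F_R^\star/F_{R+p}^\star$ is only located between $\lfloor p/2\rfloor+1$ and $p+1$. The proof of Theorem 5.1 gives no explicit $c_p$. Finally, Theorem 4.5 establishes asymptotic sharpness only for $p=o(\sqrt R)$.

## Appendix: Notation

The number of nonzero entries is $\|\cdot\|_0$, and $[m]=\{1,\ldots,m\}$. Restriction to a coordinate set $S$ is written $|_S$. The entrywise product is $\odot$, and powers and exponentials of vectors are entrywise. A subspace inside a determinant stands for an orthonormal basis of it.

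---

# Supplementary Material

## S.I. Proof of Theorem 3.1

Condition on the deleted set and fix a patch $v$. Write $\phi(t)=|t|^2/2-h(t)$, where $h(t)=\max\{|t|^2/2-\alpha,0\}$ is convex. Both banks preserve $\|v\|_2$, and $\mathbb ED$ is the matrix of kept filters. Jensen's inequality gives

$$
\mathbb E\sum_k\phi(v^Hd_k)\le\tfrac12\|v\|_2^2-\sum_{\rm kept}h(v^Hd_k')
=\sum_{\rm kept}\phi(v^Hd_k')+\sum_{\rm deleted}\tfrac12|v^Hd_k'|^2 .
$$

If every deleted filter has $|v^Hd_k'|^2/2\le\alpha$, the last sum equals $\sum_{\rm deleted}\phi(v^Hd_k')$. Otherwise $\sum_{\rm deleted}\phi(v^Hd_k')\ge\alpha$, while the left side is at most $K\alpha$. In both cases,

$$
\mathbb E\sum_k\phi(v^Hd_k)\le\sum_{\rm kept}\phi(v^Hd_k')+K\sum_{\rm deleted}\phi(v^Hd_k').
$$

Each filter is deleted with probability $p/(K+p)$. Averaging over the deleted set and summing over patches proves the theorem. ∎

## S.II. Proof of Lemma 4.1

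Draw $S$ by choosing a uniform $p$-set $T$ and then one more coordinate. Let $y_T$ be the unique element of $\mathcal B$ that agrees with $d$ on $T$. We have $v_S^Hd=0$ exactly when $d|_S\in\mathcal B|_S$, that is, when $d$ and $y_T$ also agree at the last coordinate. Hence

$$
\rho(d)=\frac{\mathbb E\|d-y_T\|_0}{R-p}\ge\frac{\mathbb E\|d-y_T\|_0}{R}\ge\frac{\operatorname{wt}(d)}R .
$$

This settles the case $\operatorname{wt}(d)\ge(p+1)^2$.

Otherwise, let $y$ attain $\operatorname{wt}(d)$, and fix a set $X$ of $w$ coordinates on which $d\ne y$. If $T$ meets $X$, then $y_T-y$ is a nonzero element of $\mathcal B$, so it has fewer than $p$ zeros. In that event,

$$
\|d-y_T\|_0\ge R-p-\operatorname{wt}(d)\ge(1-2\eta)R .
$$

Let $\theta=\Pr[T\cap X\ne\emptyset]$ and $x=pw/R\le\eta$. Then $\theta\le x$, and $\theta\ge1-(1-w/R)^p\ge x-x^2/2\ge(1-\eta)x$. Therefore

$$
\rho(d)\ge\theta(1-2\eta)+(1-\theta)\frac wR\ge(1-3\eta)\frac{(p+1)w}{R}.\qquad∎
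$$

## S.III. Proof of Proposition 4.3

We may assume that the claimed factor is positive, so $\eta<1/4$ and $n<R$.

*Valid truncation.* Take $R$ copies of each spike and $(p+1)^2\binom R{p+1}$ copies of each column of $B$. Divide all response counts by $R\binom R{p+1}$. A filter $d$ then contributes $\rho(d)+\eta\|B^Hd\|_0$, and the bank $[P,B]$ shows that

$$
C^\star_{R+p}\le p+1+p\eta\le(p+1)(1+\eta). \tag{S.1}
$$

Let $D$ be any bank with $R+q$ filters. Call $d_k$ *cheap* if $B^Hd_k=0$ and $\operatorname{wt}(d_k)\le m-q$. Every other filter contributes at least $(1-3\eta)(p+1)(m-q+1)/R$. This follows from Lemma 4.1 if its weight exceeds $m-q$, and from the definition of $\eta$ if $B^Hd_k\neq0$.

A cheap filter equals $Pu_k$ for some $u_k$ with $\|u_k\|_0\le m-q$. Append $q$ rows to $D$ to obtain a unitary matrix, and let $g_k$ be the appended part of column $k$. Orthogonality of the columns gives (3) for the cheap filters.

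Since $\dim\ker D=q$, any $n+q$ filters include $n$ independent ones. If these are cheap, their $u_k$ are independent too. By rigidity, fewer than $n+q$ filters are cheap, so more than $R-n$ are not. Thus

$$
C^\star_{R+q}>(1-n/R)(1-3\eta)(p+1)(m-q+1). \tag{S.2}
$$

Dividing (S.2) by (S.1) gives the claimed inequality, strictly, for the counts. By (2), it holds for the costs when $\alpha$ is small.

*Circular boundary condition.* Replace each listed patch $v$ by the signal $\xi$ on $\mathbb Z_R$ with $\xi_{-t}=\sqrt R\,\overline{v_t}$. Its patches are the $R$ cyclic shifts of $v$. Divide the counts by a further factor of $R$.

Since $\mathcal B$ is shift-invariant, a shift permutes the spikes up to scale, so their contribution is still $\rho(d)$. Every shift of $B$ is a basis of $\mathcal B$, so a filter with $B^Hd\ne0$ still contributes at least $\eta$. Hence (S.2) is unchanged. The bank $[P,B]$ gives at most $p$ nonzero responses to a shifted column of $B$. The bound in (S.1) therefore becomes $p+1+p^2\eta\le(p+1)(1+p\eta)$, which proves the 1D claim.

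For $R=r^2$, use the $R\times R$ image $x(i,j)=\xi_{i+rj}$, and index filter tap $(i,j)$ by $i+rj$. The patches are the same cyclic shifts, each occurring $R$ times. ∎

## S.IV. Proofs of Lemma 4.4 and Theorem 4.5

Put $y_k=Y^Hu_k$ and $\Sigma=(Y^HY)^{-1}$. Since $P=I-Y\Sigma Y^H$, relation (3) reads

$$
y_j^H\Sigma y_k=\tilde u_j^H\tilde u_k,\qquad j\ne k .
$$

Choose $J$ so that $\{y_j\}_{j\in J}$ is a basis of the span of all the $y_k$. Because $\Sigma$ is positive definite, a vector in this span is a linear function of its $\Sigma$-inner products with that basis. This proves (4).

For the theorem, let $n=2p^2+1$. Almost every $Y\in\mathbb K^{R\times p}$ has full spark. Suppose that its range is not $(p,n)$-rigid. Rescale each $\tilde u_k$ so that one entry of $u_k$ equals $1$, and apply the lemma.

There are finitely many choices of $q$, $J$, the supports, and the normalized entries. For each choice, the $\tilde u_k$ and $A$ are described by at most $n(p-1)+p^2$ scalars. Since the $u_k$ are independent, (4) then confines $Y$ to an affine space of dimension at most $p(R-n+p)$.

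The exceptional matrices thus lie in a semialgebraic set whose real dimension is at most $\dim_{\mathbb R}\mathbb K$ times

$$
n(p-1)+p^2+p(R-n+p)=pR-1 .
$$

This set has measure zero. Finally, apply Proposition 4.3, noting that $n/R\le2\eta$. ∎

## S.V. Proof of Theorem 5.1

The idea is that short relations among these roots of unity hold term by term, as in [11]. They therefore persist when the roots are deformed into general exponentials, and we find a deformation that violates them.

### A. A Transversality Lemma

**Lemma S.1.** *Let $W$ and $V_1\supseteq\cdots\supseteq V_\ell$ be subspaces of $\mathbb C^m$ whose dimensions sum to $m$. Suppose that restriction of $V_1$ to any $\dim V_1$ coordinates is bijective. Then there is a nonzero polynomial $Q$ with the following property. If $Q(c)\ne0$ and $\beta_1,\ldots,\beta_\ell$ are distinct nonzero numbers, then*

$$
E_\tau:=W+\sum_{i=1}^\ell V_i\odot\exp(\tau\beta_ic)=\mathbb C^m
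$$

*for all sufficiently small $\tau\ne0$.*

*Proof.* Set $V_{\ell+1}=\{0\}$, and define

$$
X_0=W+V_1,\qquad X_i=V_{i+1}+(V_i\cap W)\quad(1\le i\le\ell).
$$

With $\omega_i=\dim(V_i\cap W)$, we have $\dim X_0=\dim W+\dim V_1-\omega_1$ and $\dim X_i=\dim V_{i+1}+\omega_i-\omega_{i+1}$. These dimensions sum to $m$, so we may define

$$
Q(c)=\det[X_0,\ \operatorname{diag}(c)X_1,\ \ldots,\ \operatorname{diag}(c)^\ell X_\ell].
$$

For $x\in V_{i+1}$ with $0\le i<\ell$, the vector $x\odot\exp(\sigma c)$ lies in $E_\tau$ at the nodes $\sigma=\tau\beta_1,\ldots,\tau\beta_{i+1}$. For $x\in V_i\cap W$, it does so at the nodes $0,\tau\beta_1,\ldots,\tau\beta_i$. In either case there are $i+1$ distinct nodes. The corresponding divided difference lies in $E_\tau$ and tends to $x\odot c^i/i!$ as $\tau\to0$. Also $W\subset E_\tau$.

Thus every column of the matrix defining $Q(c)$ is a limit of vectors in $E_\tau$. If $Q(c)\ne0$, then $E_\tau=\mathbb C^m$ for small $\tau\neq 0$.

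It remains to show that $Q\not\equiv0$. In its Laplace expansion, distinct partitions $[m]=S_0\sqcup\cdots\sqcup S_\ell$ give distinct monomials $\prod_i\prod_{j\in S_i}c_j^i$. We need one partition for which every restriction $X_i\to\mathbb C^{S_i}$ is bijective.

By the matroid partition theorem [12], a partition making all these maps surjective exists provided that

$$
\sum_{i=0}^\ell\dim(X_i|_S)\ge|S|\qquad\text{for every }S\subset[m].
$$

The maps are then bijective because the dimensions sum to $m$. If $|S|\le\dim V_1$, the term $i=0$ already equals $|S|$. Otherwise, each $X_i\subset V_1$ with $i\ge1$ restricts injectively, and $X_0$ loses at most $m-|S|$ dimensions. The sum is again at least $|S|$. ∎

### B. Passing to a Limit

Suppose that Theorem 5.1 fails for some $m$. For each $\nu\ge2$, it then fails for

$$
a_j=\nu^{\nu^j},\qquad M=\nu^{\nu^{m+1}}.
$$

We obtain a power $R_\nu$ of a prime $r_\nu>M$, and a subspace with $M$ disjoint bad $s$-sets. Pass to a subsequence on which $s$ is constant.

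Let $\mathbb A$ be the ultraproduct of the rings $\mathbb Z_{R_\nu}$ along a nonprincipal ultrafilter. Write $a_j\in\mathbb A$ for the class of the $j$th frequency. For large $\nu$, any fixed nonzero integer polynomial takes a nonzero value of modulus less than $M$ at the frequencies. That value is a unit modulo $R_\nu$. Hence $\mathbb A$ contains the field of rational functions $\mathbb L=\mathbb Q(a_1,\ldots,a_m)$, and is a vector space over it.

Choosing and ordering one bad set for each $\nu$ defines an $s$-element subset of $\mathbb A$. Put $G=s(m-s)+1$. We choose such subsets $T_1,\ldots,T_G$ successively so that

$$
T_\mu\cap\Gamma_{\mu-1}=\emptyset,\qquad \Gamma_{\mu-1}:=\operatorname{span}_{\mathbb L}(T_1\cup\cdots\cup T_{\mu-1}). \tag{S.3}
$$

To do so, enumerate the countable set $\Gamma_{\mu-1}$ and fix representatives. At index $\nu$, choose a bad set that avoids the $\nu$th coordinates of the first $\nu$ representatives. One exists because there are $M>\nu$ disjoint bad sets.

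### C. Deforming the Roots of Unity

Let $\Phi$ be the space of $\mathbb Q$-linear maps from $\operatorname{span}_{\mathbb Q}\{a_jt:j\in[m],\,t\in\bigcup_\mu T_\mu\}$ to $\mathbb C$. It is a finite-dimensional complex vector space. Let $\mathcal G$ be the Grassmannian of $(m-s)$-dimensional subspaces of $\mathbb C^m$, so $\dim\mathcal G=G-1$. For $\varphi\in\Phi$ and $W\in\mathcal G$, put

$$
f_t(\varphi)=\big(\exp\varphi(a_jt)\big)_{j\in[m]},\qquad \Delta_\mu(W,\varphi)=\det[W,\ (f_t(\varphi))_{t\in T_\mu}].
$$

**Claim 1.** *For every $\varphi\in\Phi$, some $W\in\mathcal G$ satisfies $\Delta_1(W,\varphi)=\cdots=\Delta_G(W,\varphi)=0$.*

The Grassmannian is projective and defined over $\mathbb Q$. By elimination theory, $G$ given $s$-tuples of vectors admit such a common $W$ exactly when finitely many fixed integer polynomials in their entries vanish.

At index $\nu$, a common $W$ exists. Each of these polynomials therefore gives a relation $\sum_i n_i\zeta^{x_i}=0$. Its length and integer coefficients are fixed, and the $x_i$ are fixed integer combinations of the $a_jt$.

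Fewer than $r$ distinct $R$th roots of unity are linearly independent over $\mathbb Q$. Indeed, any nonzero multiple of the cyclotomic polynomial $\sum_{i<r}X^{iR/r}$ of degree less than $R$ has at least $r$ terms. So, for large $\nu$, the $n_i$ sum to zero within each class of equal $x_i$. The same is then true in $\mathbb A$. Consequently $\sum_in_i\exp\varphi(x_i)=0$ for every $\varphi$, which proves Claim 1.

### D. Moving One Set at a Time

Let $\Psi_\mu\subset\Phi$ be the subspace of maps that vanish on $a_jt$ for all $j$ and all $t\in T_1\cup\cdots\cup T_{\mu-1}$. Define

$$
\Omega_\mu=\{\varphi\in\Phi:\ \text{some }W\text{ has }\Delta_\mu(W,\varphi+\psi)=0\text{ for all }\psi\in\Psi_\mu\}.
$$

This set is closed because $\mathcal G$ is compact.

**Claim 2.** *Some $\varphi\in\Phi$ lies in none of the sets $\Omega_\mu$.*

Since $\mathbb L$ is infinite, there is an $\mathbb L$-linear map $\lambda_0:\mathbb A\to\mathbb L$ that is injective on each $T_\mu$. Fix $b\in\mathbb C^m$ with algebraically independent coordinates. Let $\varphi_0(x)$ be the rational function $\lambda_0(x)$ evaluated at $b$. Then $\varphi_0(a_jt)=b_j\sigma_t$, where the numbers $\sigma_t$ are distinct within each $T_\mu$.

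It suffices to show, for each $\mu$, that $\varepsilon\varphi_0\notin\Omega_\mu$ for all small $\varepsilon\ne0$. Suppose instead that $\varepsilon_k\varphi_0\in\Omega_\mu$ for nonzero $\varepsilon_k\to0$. We may assume that the witnessing subspaces $W_k$ converge to some $W$.

By (S.3), there is an $\mathbb L$-linear map $\lambda:\mathbb A\to\mathbb L$ that vanishes on $\Gamma_{\mu-1}$ and at no point of $T_\mu$. Let $\beta_1,\ldots,\beta_\ell$ be its distinct values on $T_\mu$, with multiplicities $\kappa_1\ge\cdots\ge\kappa_\ell$.

Take any $\tau\in\mathbb C$ and any $c\in\mathbb C^m$ with algebraically independent coordinates. The map $\psi(x)=\tau\,\lambda(x)(c)$ belongs to $\Psi_\mu$. When $\lambda(t)=\beta_i$,

$$
f_t(\varepsilon_k\varphi_0+\psi)=\exp(\varepsilon_k\sigma_tb)\odot\exp(\tau\beta_i(c)\,c).
$$

In the vanishing determinant $\Delta_\mu(W_k,\varepsilon_k\varphi_0+\psi)$, replace the $\kappa_i$ columns of group $i$ by their successive divided differences at the nodes $\varepsilon_k\sigma_t$. Letting $k\to\infty$ gives

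$$
W+\sum_iV_i\odot\exp(\tau\beta_i(c)\,c)\ne\mathbb C^m,\qquad V_i:=\operatorname{span}\{b^0,\ldots,b^{\kappa_i-1}\}. \tag{S.4}
$$

The spaces $W$ and $V_i$ do not depend on $c$ or $\tau$. They satisfy the hypotheses of Lemma S.1, by the Vandermonde determinant. Points with algebraically independent coordinates are dense, so one of them has $Q(c)\ne0$. At that point the $\beta_i(c)$ are distinct and nonzero, and the lemma contradicts (S.4). This proves Claim 2.

### E. Dimension Count

Define the algebraic sets

$$
\mathcal G_\mu(\varphi)=\{W\in\mathcal G:\Delta_1(W,\varphi)=\cdots=\Delta_\mu(W,\varphi)=0\}.
$$

We show by induction on $\mu$ that some $\varphi$ outside all the sets $\Omega_1,\ldots,\Omega_G$ has $\dim\mathcal G_\mu(\varphi)\le G-1-\mu$. Claim 2 gives the case $\mu=0$.

Given such a $\varphi$ for $\mu-1$, choose one point $W$ in each irreducible component of $\mathcal G_{\mu-1}(\varphi)$. Since $\varphi\notin\Omega_\mu$, each of the finitely many entire functions $\psi\mapsto\Delta_\mu(W,\varphi+\psi)$ is not identically zero on $\Psi_\mu$. Choose a $\psi$ at which none vanishes, small enough that $\varphi+\psi$ stays outside the closed sets $\Omega_1,\ldots,\Omega_G$.

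This perturbation leaves $\mathcal G_{\mu-1}$ unchanged, and $\mathcal G_\mu(\varphi+\psi)$ contains none of its components. The dimension bound therefore drops by one. At $\mu=G$ the set is empty, contradicting Claim 1. ∎

## S.VI. Proof of Proposition 5.2

The frequencies $\pm a_j$ are distinct modulo $r$, so both subspaces have full spark by [9, Thm. 9]. In both cases, $\sum_tu(t)f_t$ is obtained from $B^Hu$ by multiplication with a fixed complex matrix.

Set $n=m^2\,m!\,(M+p)^m$, and suppose that $n$ vectors violate Definition 4.2 for some $q$. By independence, at most $m$ of them share a support. So at least $n/m^2$ of them have distinct supports of one common size $w\le m-q$.

The sunflower lemma [13] states that more than $w!\,(k-1)^w$ distinct $w$-sets include $k$ sets with identical pairwise intersections. Hence we can keep $M+p$ vectors with supports $H\sqcup T_k$, where the sets $T_k$ are pairwise disjoint and have a common size $s\ge1$.

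Apply Lemma 4.4 to these vectors. For $j\in J$ and $k\notin J$, the supports of $u_j$ and $u_k$ meet only in $H$. Thus $\tilde u_j^H\tilde u_k$ is a fixed linear function of $(u_k|_H,g_k)$. By (4), so is

$$
\sum_{t\in T_k}u_k(t)f_t=\sum_tu_k(t)f_t-\sum_{t\in H}u_k(t)f_t .
$$

Since $|H|+q\le m-s$, these vectors, for all $k\notin J$, lie in one complex subspace $W$ of dimension $m-s$. Their coefficients $u_k(t)$ are nonzero, so every $T_k$ with $k\notin J$ is bad for $W$. This gives at least $M$ disjoint bad sets, contradicting Theorem 5.1. ∎
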